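# Interference in Superposition: The Optimal Embedding Dimension for Chain of Continuous Thought with Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) explain how superposition emerges in a chain of continuous thought (continuous CoT) by analyzing a linear attention layer on randomly relabeled graph reachability instances. Their analysis uses orthonormal embeddings, and hence dimension at least $2n$ for $n$ vertices. We determine how far this dimension can be reduced. With a fixed number $C$ of thoughts on bounded-degree graphs, the least dimension that achieves small constant error is $\Theta(n^{C/(C+1)})$. The main result is the lower bound: below this order, the error is at least $2^{-C}-o(1)$, even on disjoint paths. It holds for arbitrary real embeddings and weights and any number of heads, with no assumption on precision, norms or margins. The original parameterization attains the bound when vertices share embeddings, and gradient flow finds a suitable index-matching logit. On the same paths, the same layer with discrete CoT needs only dimension $O(\sqrt{n\log n})$. From two hops on, continuous thoughts therefore require polynomially more dimensions than discrete tokens.

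## 1 Introduction

Continuous CoT (Hao et al., 2024) feeds a hidden state back into a language model without rounding it to a token. One thought can then carry several search traces at once. Zhu et al. (2025) used this to solve directed graph reachability by parallel breadth-first search.

Zhu et al. (2026) showed that the mechanism can be learned. In their simplified transformer, each thought reads the edge list through linear attention, and a positive *index-matching logit* advances the search by one hop. Their Assumption 1 gives every vertex two private orthogonal directions, so unrelated edges never interfere. In lower dimension they do interfere, and a continuous thought passes the interference to the next step. This raises a quantitative question:

> *How small can the embedding dimension be before no choice of weights makes this mechanism work?*

We answer it up to constant factors, for every fixed number $C$ of thoughts and every fixed degree bound.

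| Setting | Dimension |
|---|---|
| Orthonormal embeddings (Zhu et al., 2026) | at least $2n$ |
| Continuous CoT, best embeddings and weights | $\Theta(n^{C/(C+1)})$ |
| The same, with weights depending on the root and candidates ($C\ge3$) | $\Theta(n^{(C-2)/(C-1)})$ |
| Discrete CoT on the graph used for the lower bounds | $O(\sqrt{n\log n})$ |

Thus orthonormality can be relaxed by a factor of order $n^{1/(C+1)}$, and no further. In our hard instance only $C+1$ vertices are reachable, and an attention matrix of dimension $O(\sqrt{n\log n})$ already determines the whole graph. The obstruction comes from reading that matrix several times with no cleanup in between.

### 1.1 Related works

**Continuous CoT and its capacity.** Gozeten et al. (2025) relate the embedding dimension to the number of traces held in parallel. Gu and Fu (2026) study the emergence of superposition with softmax attention and an MLP. Closest to our question, Hai and Kha (2026) show that a thought in dimension $d$ with random embeddings holds on the order of $d/\log n$ vertices. They also show that low rank forces mean-square interference in a single attention step. Their capacity requirement is only logarithmic on our instances, whose reachable sets have constant size.

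**Linear associative memory.** A $d\times d$ matrix stores about $d^2$ associations for one-hop retrieval, up to logarithms (Nichani et al., 2024; Barnfield et al., 2026). Counting the bits of the recurrent state, as in Arora et al. (2024), gives lower bounds of about $\sqrt n$ on $d$ at bounded precision. Ravfogel et al. (2026) study multi-hop trade-offs for facts stored in the parameters. To our knowledge, no earlier lower bound for the present model exceeds $\sqrt n$ by a polynomial factor on bounded-degree graphs at fixed $C$.

**Proof techniques.** Both upper bounds use familiar ideas: merging vertices by hashing, as in graph sketches (Tang et al., 2016), and the standard analysis of outer-product memories. The lower bound borrows the parity argument of Minsky and Papert (1969), rank across a cut (Nisan, 1991), leave-one-out leverage scores (Cohen et al., 2015), and decoupling (Costello et al., 2006). Lemma 7 is a sampled form of the fact that matrices close to the identity have high rank (Alon, 2009). The new step is Proposition 2, which combines the losses from successive hops without any moment assumption.

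## 2 Problem Formulation

**Basic notations.** Write $[n]=\{1,\dots,n\}$, and let $\mathbf e_i$ be a standard basis vector. Limits are taken as $n\to\infty$ with $C$ and the degree bound fixed. For sequences of nonnegative random variables, $X\ll Y$ means that $\Pr[X>\varepsilon Y]\to0$ for every fixed $\varepsilon>0$.

**Graph and permutation.** An instance consists of a directed graph $([n],\mathcal E)$, a root $r$, and candidates $c_1,c_2$. One candidate, $c_\star$, is within distance $C$ of $r$. The other, $c_\perp$, is unreachable. The instance is *$\Delta$-bounded* if all in-degrees and out-degrees are at most $\Delta$.

The *error* of a model on an instance is its probability of failure when the vertices are relabeled by a uniform permutation and the candidates are listed in random order. Zhu et al. (2026) use such relabeling in their thought-generation losses and in their experiments.

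**The forward pass.** In their model, an edge $e=(u\to v)$ is represented by $x_e=\mathsf E_s(u)+\mathsf E(v)$, where $\mathsf E$ and $\mathsf E_s$ are vertex embeddings. The thoughts are

$$h_0=\mathsf E(r),\qquad h_t=h_{t-1}+\sum_{e\in\mathcal E}(h_{t-1}^\top Wx_e)\,Vx_e. \tag{1}$$

With a shared index-matching logit $\mu$, the weights are

$$V=I,\qquad W=\mu\sum_v\mathsf E(v)\mathsf E_s(v)^\top. \tag{2}$$

The special tokens occupy separate coordinates, which we omit. The prediction stage gives vertex $v$ the logit

$$\xi_v=\big\langle \mathsf E(v),\ \mu_Ah_C+\mu_R(\mathsf E(c_1)+\mathsf E(c_2))\big\rangle. \tag{3}$$

We count the answer as correct when $\xi_{c_\star}>\xi_{c_\perp}$. Our lower bound applies to a much larger class.

**Definition (Linear thought model).** A *linear thought model* of dimension $d$ consists of arbitrary vectors $a_u,b_{v,v'}\in\mathbb R^d$ and matrices $M_t,M_{t,e}\in\mathbb R^{d\times d}$. It computes

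$$h_0=a_r,\qquad h_t=\Big(M_t+\sum_{e\in\mathcal E}M_{t,e}\Big)h_{t-1},\qquad f=\langle b_{c_1,c_2},h_C\rangle.$$

It answers $c_1$ if $f>0$ and $c_2$ if $f<0$. A tie is a failure. In a *query-aware* model, all these vectors and matrices may also depend arbitrarily on $(r,c_1,c_2)$.

**Remark 1.** Equation (1) is the case $M_t=I$ and $M_{t,e}=Vx_ex_e^\top W^\top$. The definition also allows any number of heads, different weights at each step, and arbitrary nonlinear encodings of single edges. An affine test, such as the sign of $\xi_{c_1}-\xi_{c_2}$, costs one extra constant coordinate. Normalizing the thoughts does not change the sign of $f$. Query-aware models cover linear attention to the root and candidate tokens.

### 2.1 Interference and the Exponent

Here is a heuristic for the threshold. To certify a path of length $C$, the model checks $C+1$ equalities of vertices: one at the root, one between each two consecutive edges, and one at the candidate. We call these *junctions*. In dimension $d$, one expects each junction to accept a mismatched pair with probability about $1/d$. There are about $n^C$ sequences of edges, so about $n^C/d^{C+1}$ false paths survive.

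A proof has to handle two difficulties. Signed weights might cancel the false paths, especially as the edges can be read in any of $C!$ orders. Real weights might also concentrate the interference on rare inputs, so a large second moment would not imply frequent errors.

## 3 Analysis of the Lower Bound

Let $N=\lfloor n/(2C+2)\rfloor$. The *path instance* has $2N$ disjoint directed paths of length $C$, with the remaining vertices isolated. The root starts one path. The candidates are the end of that path and the end of another.

**Theorem 1 (Dimension lower bound).** *Fix $C\ge1$ and consider any sequence of linear thought models with $C$ thoughts and $n\to\infty$.*

*(i) If $d=o(n^{C/(C+1)})$, the error on the path instance is at least $2^{-C}-o(1)$.*

*(ii) If $C\ge3$ and $d=o(n^{(C-2)/(C-1)})$, the same holds for query-aware models.*

The theorem covers all weights, so it applies to every loss, curriculum and optimizer. Its proof compares the contribution of the true path with that of the other edges, using the following setup.

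Let $F(u;X_1,\dots,X_k;v)$ be a real function of $u,v\in[N]$ and $X_t\in\mathbb R^{N\times N}$ that is linear in each $X_t$. We say that $F$ has *junction rank at most $R$* if fixing all but two consecutive arguments, out of its $k+2$ arguments, always leaves a sum of at most $R$ products $\alpha(x)\beta(y)$.

Draw $w_0,\dots,w_k$ independently and uniformly from $[N]$. Given these, draw independent uniform perfect matchings $\Pi_t$ from $[N]\setminus\{w_{t-1}\}$ to $[N]\setminus\{w_t\}$. Let the $\eta_{t,i}$ be independent *lazy signs*, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Set

$$P_t=\mathbf e_{w_{t-1}}\mathbf e_{w_t}^\top,\qquad H_t=\sum_{(i,j)\in\Pi_t}\eta_{t,i}\,\mathbf e_i\mathbf e_j^\top. \tag{4}$$

The $P_t$ describe the true path, and the $H_t$ describe the other edges.

**Proposition 2 (Interference dominates the true path).** *Fix $k\ge1$. If $F$ has junction rank at most $R=o(N^{k/(k+1)})$, then*

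$$|F(w_0;P_1,\dots,P_k;w_k)|\ \ll\ |F(w_0;H_1,\dots,H_k;w_k)|.$$

The proof replaces the true path one edge at a time. The first edge becomes a star with about $N^{k/(k+1)}$ random sources. At each later junction, the current star is exchanged for a random matching, and the next edge becomes a star that is smaller by a factor $N^{1/(k+1)}$. After $k$ exchanges only matchings remain.

Each exchange uses the rank between just two arguments, which remains small after summing over all reading orders. Each comparison holds in probability, so rare large values do not matter. The proofs are in Appendix A.

## 4 Analysis of the Upper Bounds

**Shared embeddings.** Divide $[n]$ into $q\le n$ buckets whose sizes differ by at most one, and let $\beta(v)$ be the bucket of $v$. In dimension $2q$, set

$$\mathsf E(v)=\mathbf e_{\beta(v)},\qquad \mathsf E_s(v)=\mathbf e_{q+\beta(v)}. \tag{5}$$

**The loss function.** We use the Coconut stage losses of Zhu et al. (2026). Let $p_0=r,p_1,\dots$ be a shortest path to $c_\star$, and let $\mathcal N_c$ be the set of vertices within distance $c$ of $r$. The stage loss applies the update (1) once to $|\mathcal N_c|^{-1/2}\sum_{u\in\mathcal N_c}\mathsf E(u)$. It reads vertex logits with $\mathsf E$, takes the cross-entropy of $p_{c+1}$, and averages over relabelings.

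**Theorem 3 (The original parameterization attains the bound).** *For all $C,\Delta\ge1$ there is a constant $K$ such that the following hold for $n\ge4C+4$.*

*(i) For all $\mu,\mu_A>0$ and all $\mu_R$, the model (1)–(3) with embeddings (5) has error at most $Kn^C/q^{C+1}$ on every $\Delta$-bounded instance.*

*(ii) Suppose $q\ge K\sqrt n$. Gradient flow in $\mu$ from $\mu=0$, on the stage losses of any $\Delta$-bounded training instance, gives $\mu>0$ at all positive times.*

*(iii) For $C\ge3$, a query-aware model of dimension $q+3$ has error at most $Kn^{C-2}/q^{C-1}$ on every $\Delta$-bounded instance.*

**Remark 2.** Vertices in one bucket have equal logits. For a given $\mu>0$, adding $O(\log n)$ coordinates and taking $\mu_R/\mu_A$ large makes $c_\star$ the unique maximizer over all vertices, with the same error bound (Appendix B.1).

Theorems 1 and 3 together give the threshold.

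**Corollary 4 (Optimal dimension).** *Fix $C,\Delta\ge1$ and $0<\varepsilon<2^{-C}$. The least dimension of a linear thought model with $C$ thoughts and error at most $\varepsilon$ on every $\Delta$-bounded instance is $\Theta(n^{C/(C+1)})$. For query-aware models and $C\ge3$, it is $\Theta(n^{(C-2)/(C-1)})$.*

**Comparison with discrete CoT.** Under greedy discrete decoding, each output $h_t$ of (1) is replaced by the embedding $\mathsf E(v)$ that maximizes $\langle\mathsf E(v),h_t\rangle$.

**Theorem 5 (Discrete tokens need fewer dimensions).** *For all large $n$, there are embeddings and weights for (1) in dimension $O(\sqrt{n\log n})$ such that, on the path instance, the $C$-th greedily decoded token is $c_\star$ with probability at least $1-1/n$.*

For $C=2$ the comparison is $O(\sqrt{n\log n})$ against $\Omega(n^{2/3})$. The exponent for continuous CoT tends to $1$ as $C$ increases, while that for discrete CoT stays at $1/2$. The proofs are in Appendix B.

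## 5 Conclusions

On bounded-degree graphs with random labels, the mechanism of Zhu et al. (2026) works down to dimension $\Theta(n^{C/(C+1)})$. No embeddings or linear attention weights improve this order. Rounding to a token removes the accumulated interference, which gives discrete CoT a polynomial advantage in dimension on path-following problems.

The lower bound concerns fixed $C$ and one thought per hop. It does not cover softmax attention, an MLP between thoughts, or attention to earlier thoughts. We leave open whether constantly many spare thoughts can improve the exponent, and whether the error constant $2^{-C}$ is optimal for $C\ge2$.

## A Missing Proofs for Section 3

### A.1 Proof of Proposition 2

Write $X\lesssim Y$ if $\sup_N\Pr[X>KY]\to0$ as $K\to\infty$. By a union bound, a chain of boundedly many relations $\ll$ and $\lesssim$ that contains at least one $\ll$ implies $\ll$ between its ends.

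We use Lemmas 6–9 of Appendix C. They hold for every sequence of matrices, hence uniformly over matrices. We may therefore apply them conditionally.

**Auxiliary samples.** We may assume $R\ge1$. Put

$$\nu=N^{1/(k+1)},\qquad \theta=\max\{\nu^{-1/2},(R/\nu^k)^{1/2}\},$$

so that $\theta\to0$. Define

$$\ell_t=\lceil\nu^{k-t}\rceil\quad(0\le t<k),\qquad m_t=\lceil\theta\nu^t\rceil\quad(1\le t\le k).$$

All these numbers tend to infinity, and

$$\frac{\ell_0}{R}\to\infty,\qquad \frac{m_t\ell_t}{R}\to\infty\ \ (1\le t<k),\qquad \frac{m_k}{R}\to\infty,\qquad \ell_{t-1}m_t=o(N). \tag{6}$$

Independently of everything else, draw lists $J_t$ and $I_t$ of $\ell_t$ and $m_t$ independent uniform elements of $[N]$. Sums over lists count multiplicities. With independent standard Gaussians $g_{t,b}$, let

$$\gamma_t=\sum_{b\le\ell_t}g_{t,b}\,\mathbf e_{J_t(b)}.$$

Define

$$\begin{aligned}
Z_{-1}&=F(w_0;P_1,\dots,P_k;w_k)^2,\\
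Z_t&=F(w_0;H_1,\dots,H_t,\ \gamma_t\mathbf e_{w_{t+1}}^\top,\ P_{t+2},\dots,P_k;w_k)^2\qquad(0\le t<k),\\
Z_k&=F(w_0;H_1,\dots,H_k;w_k)^2.
\end{aligned}$$

It suffices to show $Z_{t-1}\ll Z_t$ for $0\le t\le k$. We abbreviate $H_1,\dots,H_{t-1}$ as $H_{<t}$.

**(1) The root junction, $t=0$.** Condition on $w_1,\dots,w_k$. The matrix

$$A_{ij}=F(i;\ \mathbf e_j\mathbf e_{w_1}^\top,P_2,\dots,P_k;w_k)$$

has rank at most $R$. By (6) and Lemmas 6 and 9,

$$Z_{-1}=A_{w_0w_0}^2\ll\sum_{j\in J_0}A_{w_0j}^2\lesssim(A\gamma_0)_{w_0}^2=Z_0.$$

**(2) An inner junction, $1\le t<k$.** Condition on $H_{<t}$, on $\gamma_{t-1}$, and on all $w_s$ with $s\ne t$. Then $w_t$ is still uniform, because the conditional law of $H_{<t}$ involves only $w_0,\dots,w_{t-1}$. The matrix

$$A_{ij}=F(w_0;H_{<t},\ \gamma_{t-1}\mathbf e_i^\top,\ \mathbf e_j\mathbf e_{w_{t+1}}^\top,\ P_{t+2},\dots,P_k;w_k)$$

is now fixed and has rank at most $R$. By (6) and Lemmas 7 and 9,

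$$Z_{t-1}=A_{w_tw_t}^2\ll\sum_{i\in I_t}\sum_{j\in J_t}A_{ij}^2\lesssim\sum_{i\in I_t}(A\gamma_t)_i^2.$$

Set

$$\psi(j,i)=F(w_0;H_{<t},\ \mathbf e_j\mathbf e_i^\top,\ \gamma_t\mathbf e_{w_{t+1}}^\top,\ P_{t+2},\dots,P_k;w_k).$$

By linearity, $(A\gamma_t)_i=\sum_bg_{t-1,b}\,\psi(J_{t-1}(b),i)$. The Gaussians $g_{t-1,b}$ are independent of $\psi$ and of the lists, so Lemma 9 gives

$$\sum_{i\in I_t}\Big(\sum_bg_{t-1,b}\,\psi(J_{t-1}(b),i)\Big)^2\lesssim\sum_{j\in J_{t-1}}\sum_{i\in I_t}\psi(j,i)^2. \tag{7}$$

For the last comparison, condition instead on $w_0,\dots,w_k$ and on $\psi$. This does not change the law of $\Pi_t$ and its signs given $w$. Condition also on the event that $J_{t-1}$ avoids $w_{t-1}$ and $I_t$ avoids $w_t$, which has probability $1-o(1)$.

Each of the $\ell_{t-1}m_t=o(N)$ pairs on the right of (7) is then uniform on $([N]\setminus\{w_{t-1}\})\times([N]\setminus\{w_t\})$. Lemma 8 gives

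$$\sum_{j\in J_{t-1}}\sum_{i\in I_t}\psi(j,i)^2\ll\Big(\sum_{(j,i)\in\Pi_t}\eta_{t,j}\psi(j,i)\Big)^2=Z_t. \tag{8}$$

**(3) The candidate junction, $t=k$.** The matrix

$$A_{vi}=F(w_0;H_{<k},\gamma_{k-1}\mathbf e_i^\top;v)$$

has rank at most $R$ and is independent of $w_k$. By (6) and Lemma 6,

$$Z_{k-1}=A_{w_kw_k}^2\ll\sum_{i\in I_k}A_{w_ki}^2.$$

The last sum is the left side of (7) for $\psi(j,i)=F(w_0;H_{<k},\mathbf e_j\mathbf e_i^\top;w_k)$. The arguments for (7) and (8) apply unchanged and give $Z_{k-1}\ll Z_k$. ∎

### A.2 Proof of Theorem 1

**(1) Sampling the instance.** Assign distinct uniformly random labels to the triples $(t,i,s)$ with $0\le t\le C$, $i\in[N]$ and $s=\pm1$. Draw $w_t$ and $\Pi_t$ as in Section 3 with $k=C$. Draw independent uniform signs $\tau_t$ and $\sigma_{t,i}$.

At level $t\in[C]$, give the pair $(w_{t-1},w_t)$ the sign $\tau_t$, and give each $(i,j)\in\Pi_t$ the sign $\sigma_{t,i}$. A pair $(i,j)$ with sign $\zeta$ contributes the two edges

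$$(t-1,i,s)\to(t,j,\zeta s),\qquad s=\pm1.$$

Take $r=(0,w_0,+1)$, $c_1=(C,w_C,+1)$ and $c_2=(C,w_C,-1)$.

The graph consists of $2N$ disjoint paths, and $c_1$ is reachable exactly when $\chi(\tau):=\prod_t\tau_t=1$. This is the randomly relabeled path instance with its candidates in random order.

Fix the assignment of labels that minimizes the conditional error. In case (ii), fix $w_0$ and $w_C$ in the same way, which fixes all the weights. It suffices to bound this conditional error from below.

**(2) The top-degree part.** For a step $l$ and a level $t$, define the linear matrix-valued map

$$D_{l,t}(X)=\frac12\sum_{i,j}X_{ij}\sum_{s,s'=\pm1}ss'\,M_{l,\,(t-1,i,s)\to(t,j,s')}.$$

Let $S_t=\sum_{(i,j)\in\Pi_t}\sigma_{t,i}\mathbf e_i\mathbf e_j^\top$ and $X_t=\tau_tP_t+S_t$. Since $\mathbb 1\{s'=\zeta s\}=(1+\zeta ss')/2$, the matrix applied at step $l$ equals

$$L_l+\sum_{t=1}^CD_{l,t}(X_t),$$

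where $L_l$ does not depend on the signs. Expand the product of these $C$ matrices. Every term of $f=f(X_1,\dots,X_C)$ omits some $X_t$, except for the terms of

$$F(w_0;X_1,\dots,X_C;w_C)=\sum_{\rho}b_{c_1,c_2}^\top D_{C,\rho(C)}(X_{\rho(C)})\cdots D_{1,\rho(1)}(X_{\rho(1)})\,a_r.$$

Here $\rho$ ranges over the permutations of $[C]$. The function $F$ is not random. Terms that omit some $X_t$ vanish under a mixed difference, so for any matrices $X_t^0,X_t^1$,

$$\sum_{z\in\{0,1\}^C}(-1)^{z_1+\dots+z_C}f(X_1^{z_1},\dots,X_C^{z_C})=F(w_0;X_1^0-X_1^1,\dots,X_C^0-X_C^1;w_C). \tag{9}$$

In case (i), each argument of $F$ occurs in exactly one factor of each summand. Cutting a summand between the factors containing two given arguments writes it as an inner product in $\mathbb R^d$. Hence $F$ has junction rank at most $C!\,d$.

In case (ii), the same cuts give junction rank at most $C!\,d$ for

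$$F'(u;X_2,\dots,X_{C-1};v)=F(w_0;\ \mathbf e_{w_0}\mathbf e_u^\top,X_2,\dots,X_{C-1},\mathbf e_v\mathbf e_{w_C}^\top;\ w_C).$$

**(3) Correctness bounds the interference.** Write $f(\tau,\sigma)$ for the output, and let $f_\star=F(w_0;P_1,\dots,P_C;w_C)$. Taking $X_t^0=P_t+S_t$ and $X_t^1=-P_t+S_t$ in (9) gives

$$\sum_\tau\chi(\tau)f(\tau,\sigma)=2^Cf_\star.$$

Let $\mathcal A(\sigma)$ be the event that the model is correct for all $2^C$ values of $\tau$. On this event every summand above is positive. Therefore

$$f_\star>0\qquad\text{and}\qquad|f(\tau,\sigma)|\le2^Cf_\star\quad\text{for all }\tau. \tag{10}$$

Take independent copies $\sigma^0,\sigma^1$ of $\sigma$, with associated matrices $S_t^0,S_t^1$. For $z\in\{0,1\}^C$, let $\sigma^z$ use copy $z_t$ at level $t$. Put $\mathcal B=\bigcap_z\mathcal A(\sigma^z)$.

If an event has probability $p$, then by Cauchy–Schwarz it holds for both of two independent copies of one level's signs with probability at least $p^2$. Applying this once per level gives

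$$\Pr[\mathcal B]\ge\Pr[\mathcal A(\sigma)]^{2^C}. \tag{11}$$

The matrices $H_t=(S_t^0-S_t^1)/2$ have the law in (4).

In case (i), use (9) with $X_t^0=P_t+S_t^0$ and $X_t^1=P_t+S_t^1$. By (10), on $\mathcal B$ we have $f_\star>0$ and

$$|F(w_0;H_1,\dots,H_C;w_C)|\le2^Cf_\star.$$

Proposition 2 with $k=C$ shows that this has probability $o(1)$.

In case (ii), make the same choice at the levels $2,\dots,C-1$. For $t\in\{1,C\}$, take $X_t^0=P_t+S_t^0$ and $X_t^1=-P_t+S_t^0$. On $\mathcal B$ we obtain

$$|F'(w_1;H_2,\dots,H_{C-1};w_{C-1})|\le2^Cf_\star,\qquad f_\star=F'(w_1;P_2,\dots,P_{C-1};w_{C-1})>0.$$

Proposition 2 with $k=C-2$ shows that this has probability $o(1)$.

In both cases (11) gives $\Pr[\mathcal A(\sigma)]=o(1)$. Outside $\mathcal A(\sigma)$, the model fails for at least one of the $2^C$ equally likely values of $\tau$. Its error is therefore at least $2^{-C}(1-o(1))$. ∎

## B Missing Proofs for Section 4

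### B.1 Proof of Theorem 3 and Remark 2

Let $B=1+\Delta+\dots+\Delta^C$, and let $n_j$ be the size of bucket $j$.

**(i) Error.** Under (1), (2) and (5), the first $q$ coordinates of the thought satisfy

$$h_t(j)=h_{t-1}(j)+\mu\sum_{(u\to v)\in\mathcal E:\ \beta(v)=j}n_{\beta(u)}\,h_{t-1}(\beta(u)).$$

Form the quotient graph by merging each bucket into one vertex. Then $h_C(j)$ is positive if $j$ is within $C$ steps of $\beta(r)$ in this graph, and zero otherwise. By (3),

$$\xi_{c_\star}-\xi_{c_\perp}=\mu_A\big(h_C(\beta(c_\star))-h_C(\beta(c_\perp))\big).$$

So a failure requires a quotient path of some length $L\le C$ from $\beta(r)$ to $\beta(c_\perp)$.

Take a shortest such path, whose buckets are therefore distinct. Lift its edges to edges $y_{l-1}\to x_l$ of the graph, and put $x_0=r$ and $y_L=c_\perp$. For each $l$, the vertices $x_l$ and $y_l$ share a bucket. Call $(x_l,y_l)$ a *jump* if $x_l\ne y_l$. The jumps are disjoint pairs. Their number $j$ is at most $C+1$, and it is at least $1$ because $c_\perp$ is unreachable.

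We count the possible lists of $j$ jumps before relabeling. There are at most $B$ choices for the start of the first jump and at most $B$ for the end of the last. There are at most $nB$ choices for the end of one jump together with the start of the next. This gives at most $B^2(nB)^{j-1}$ lists.

Reveal the random labels of a fixed list one at a time. The second vertex of a pair lands in the bucket of the first with conditional probability at most

$$\frac{\lceil n/q\rceil-1}{n-2j+1}\le\frac2q.$$

The error is therefore at most

$$\sum_{j=1}^{C+1}B^2(nB)^{j-1}\Big(\frac2q\Big)^j\le(C+1)B(2B)^{C+1}\frac{n^C}{q^{C+1}}. \tag{12}$$

**(ii) Training.** Fix a stage and a relabeling. Let $m=|\mathcal N_c|\le B$ and $s=\lceil n/q\rceil$, so that every bucket has size in $[s/2,s]$. The logit of $v$ is $(\alpha_v+\mu\delta_v)/\sqrt m$, where $0\le\alpha_v\le m$ and

$$\delta_v=\sum_{u\in\mathcal N_c}n_{\beta(u)}\,\big|\{(x\to y)\in\mathcal E:\ \beta(x)=\beta(u),\ \beta(y)=\beta(v)\}\big|.$$

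We have $\delta_{p_{c+1}}\ge s/2$ and $\sum_v\delta_v\le B\Delta s^3$. At $\mu=0$, every softmax probability is at most $e^{\sqrt B}/n$. The negative derivative of the loss at $\mu=0$ is thus at least

$$\frac{s}{\sqrt m}\Big(\frac12-e^{\sqrt B}B\Delta\,\frac{s^2}{n}\Big).$$

Since $s\le2n/q$, this is positive when $q\ge K\sqrt n$ and $K$ is large.

Each stage therefore has a smooth, bounded, scalar gradient field that points to the right at zero. The flow leaves zero to the right and cannot return, including after a change of stage.

**(iii) Query-aware models.** Move $r,c_1,c_2$ to new singleton buckets. Use

$$a_r=\mathbf e_{\beta(r)},\qquad M_t=I,\qquad M_{t,u\to v}=\mathbf e_{\beta(v)}\mathbf e_{\beta(u)}^\top,\qquad b_{c_1,c_2}=\mathbf e_{\beta(c_1)}-\mathbf e_{\beta(c_2)}.$$

The proof of (i) applies, but no jump can occur at $l=0$ or $l=L$. The sum in (12) stops at $j=C-1$ and is $O(n^{C-2}/q^{C-1})$. ∎

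**Proof of Remark 2.** Choose unit vectors $z_v$ in dimension $O(\log n)$ with $|\langle z_u,z_v\rangle|\le1/4$ for $u\ne v$. Normalized random sign vectors have this property with positive probability. Append $\kappa z_v$ to $\mathsf E(v)$ and zeros to $\mathsf E_s(v)$.

There are finitely many labeled instances. By continuity, a small $\kappa>0$ preserves every strict inequality $\langle\mathsf E(c_\star),h_C\rangle>\langle\mathsf E(c_\perp),h_C\rangle$.

Let $\iota=\mathbb 1\{\beta(c_1)=\beta(c_2)\}$. The coefficient of $\mu_R$ in (3) is the same for both candidates and is at least $1+\iota+3\kappa^2/4$. For any other vertex it is at most $1+\iota+\kappa^2/2$. So both candidates beat all other vertices when $\mu_R/\mu_A$ is large. ∎

### B.2 Proof of Theorem 5

Let $q=\lceil K\sqrt{n\log n}\rceil$, and draw the $z_v$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. Take $\mathsf E(v)=(z_v,0)$, $\mathsf E_s(v)=(0,z_v)$, $V=I$, and $W(x,y)=(2y,0)$. From token $u$, the logit of token $v$ is

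$$\langle z_u,z_v\rangle+2\sum_{(x\to y)\in\mathcal E}\langle z_u,z_x\rangle\langle z_y,z_v\rangle. \tag{13}$$

Fix a labeling. By Hoeffding's inequality, all inner products between vectors of distinct vertices are $O(\sqrt{\log n/q})=o(1)$, except with probability $1/(2n)$. At most four edges touch $u$ or $v$. Together they then contribute $\mathbb 1\{(u\to v)\in\mathcal E\}+o(1)$ to the sum.

The other edges split into two matchings. Given $z_u$ and $z_v$, the terms from one matching are independent and centered. Each is a product of two variables of sub-Gaussian norm $O(q^{-1/2})$, so it has sub-exponential norm $O(1/q)$. By Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1), their sum exceeds $1/10$ in absolute value with probability at most $2\exp(-c\min\{q^2/n,q\})$, for an absolute constant $c>0$.

Take $K$ large and apply a union bound over $u$ and $v$. With probability at least $1-1/n$, every logit (13) differs by less than $1/2$ from

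$$\mathbb 1\{u=v\}+2\cdot\mathbb 1\{(u\to v)\in\mathcal E\}.$$

Greedy decoding then follows the path from $r$ to $c_\star$. By averaging, some fixed choice of the $z_v$ succeeds on at least a $1-1/n$ fraction of the labelings. ∎

## C Auxiliary Lemmas

In Lemmas 6 and 7, $A$ is a real $N\times N$ matrix of rank at most $R$, where $R\ge1$ is an integer.

**Lemma 6 (Sampling a row).** *Let $w,j_1,\dots,j_\ell$ be independent and uniform on a nonempty subset of $[N]$. For every $\varepsilon>0$,*

$$\Pr\Big[A_{ww}^2>\varepsilon\sum_{b=1}^\ell A_{wj_b}^2\Big]\le\Big(1+\frac1\varepsilon\Big)\frac R{\ell+1}.$$

*Proof.* Put $j_0=w$. Let $Q$ be the orthogonal projection onto the span of the vectors $(A_{ij_0},\dots,A_{ij_\ell})$, $i\in[N]$. Its trace is at most $R$, so exchangeability gives $\mathbb EQ_{00}\le R/(\ell+1)$.

Every vector $y$ in this span satisfies $y_0^2\le Q_{00}\|y\|^2$. Apply this to the vector with $i=w$. On the event in the statement, $\|y\|^2<(1+1/\varepsilon)y_0^2$, so $Q_{00}>(1+1/\varepsilon)^{-1}$. Markov's inequality finishes the proof. ∎

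**Lemma 7 (Sampling a rectangle).** *Let $w,i_1,\dots,i_m,j_1,\dots,j_\ell$ be independent and uniform on $[N]$. If $m,\ell\to\infty$ and $m\ell/R\to\infty$, then*

$$A_{ww}^2\ll Y:=\sum_{a,b}A_{i_aj_b}^2.$$

*Proof.* Fix $\delta\in(0,1)$ and $K\ge1$. We prove

$$\Pr[A_{ww}^2>(2/K)Y]\le\delta+4/K+o(1). \tag{14}$$

The lemma follows by taking $\delta$ small and $K$ large.

Let $s$ be the $\lceil\delta N\rceil$-th largest of the numbers $|A_{ii}|$. Then $\Pr[|A_{ww}|>s]\le\delta$, which proves (14) if $s=0$. Otherwise rescale so that $s=1$. It remains to show $\Pr[Y<K/2]\le4/K+o(1)$.

Put $\omega_{ij}=\min\{1,A_{ij}^2\}$. Call a row *heavy* if its average $\omega$ exceeds $K/\ell$, and a column *heavy* if its average exceeds $K/m$.

Suppose at least $\delta N/3$ rows are heavy. With probability $1-o(1)$, some $i_a$ is heavy. For the first such $a$, the sum $\sum_b\omega_{i_aj_b}$ has conditional mean above $K$ and variance at most its mean. By Chebyshev's inequality it is below $K/2$ with probability at most $4/K$. The same argument applies if at least $\delta N/3$ columns are heavy.

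In the remaining case there is a set $S$ of at least $\delta N/3$ indices $i$ such that $|A_{ii}|\ge1$ and neither row $i$ nor column $i$ is heavy. Apply Lemma 6 on $S$ with $\varepsilon=1$ and $4R$ samples. With probability at least $1/2$, the sampled squares sum to at least $1$, and hence so do their truncations. The average of $\omega$ on $S\times S$ is therefore at least $1/(8R)$.

Consequently, the variable

$$Y'=\sum_{a,b}\omega_{i_aj_b}\mathbb 1\{i_a,j_b\in S\}\le Y$$

has mean at least $\delta^2m\ell/(72R)$, which tends to infinity. Two summands are independent unless they share $a$ or $b$. Since no row or column in $S$ is heavy, the distinct pairs sharing $a$ contribute at most $K\,\mathbb EY'$ to the variance, and so do those sharing $b$. Thus $\operatorname{Var}Y'\le(1+2K)\mathbb EY'$. Chebyshev's inequality gives $\Pr[Y'<K/2]=o(1)$. ∎

The next lemma uses the following inequality of Esseen (1968). There is an absolute constant $K_0$ such that, for independent real random variables $X_i$ with independent copies $X_i'$ and every $s>0$,

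$$\sup_x\Pr\Big[x\le\sum_iX_i\le x+s\Big]\le K_0\Big(\sum_i\mathbb E\min\{1,(X_i-X_i')^2/s^2\}\Big)^{-1/2}. \tag{15}$$

**Lemma 8 (A signed matching dominates a small sample).** *Let $\psi:[N]^2\to\mathbb R$. Let $e_1,\dots,e_m$ each be uniform on $[N]^2$, with arbitrary dependence, where $1\le m=o(N)$. Let $\pi$ be a uniform permutation of $[N]$, and let the $\eta_i$ be independent lazy signs, independent of $\pi$. Then*

$$\sum_{a=1}^m\psi(e_a)^2\ll\Big(\sum_i\eta_i\psi(i,\pi(i))\Big)^2.$$

*Proof.* Let $L=\sqrt{N/m}$, so that $L\to\infty$. If at most an $L/N$ fraction of the entries of $\psi$ is nonzero, the left side vanishes with probability at least $1-mL/N=1-1/L$, and we are done.

Otherwise, by continuity, choose $s>0$ so that $\omega=\min\{1,\psi^2/s^2\}$ has average exactly $L/N$. If the left side is at least $s^2$, then $\sum_a\omega(e_a)\ge1$. By Markov's inequality this has probability at most $1/L$.

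The variable $Y=\sum_i\omega(i,\pi(i))$ has mean $L$, and

$$\mathbb EY^2\le L+\frac{(NL)^2}{N(N-1)}.$$

Its variance is thus at most $L+L^2/(N-1)\le L+2$. Hence $Y\ge L/2$ with probability $1-o(1)$.

Condition on such a $\pi$ and apply (15) to $X_i=\eta_i\psi(i,\pi(i))$. Two independent lazy signs differ with probability $5/8$, so the sum on the right of (15) is at least $Y/2\ge L/4$. For each fixed $K\ge1$, the probability that $|\sum_iX_i|\le Ks$ is therefore $O(K/\sqrt L)=o(1)$.

So, with probability $1-o(1)$, the left side in the lemma is below $s^2$ and the right side exceeds $K^2s^2$. Since $K$ is arbitrary, the claim follows. ∎

**Lemma 9 (Gaussian contraction).** *For any real matrix $A$, a standard Gaussian vector $g$, and $K>0$,*

$$\Pr\big[\|Ag\|^2>K\|A\|_F^2\big]\le\frac1K,\qquad \Pr\big[\|A\|_F^2>K\|Ag\|^2\big]\le\frac{e}{\sqrt{1+2K}}.$$

*Proof.* Both events are empty if $A=0$, so assume $\|A\|_F=1$. The first bound is Markov's inequality. For the second, let $\lambda_i$ be the eigenvalues of $A^\top A$, which sum to $1$. Then

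$$\Pr[\|Ag\|^2<1/K]\le e\,\mathbb Ee^{-K\|Ag\|^2}=e\prod_i(1+2K\lambda_i)^{-1/2}\le e\,(1+2K)^{-1/2}.\qquad ∎$$
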